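\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[noend]{algpseudocode}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{The Query Complexity of Flattening Multiparameter Hierarchical Clusterings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine how many runs of a black-box clustering algorithm with $d$ hyperparameters are needed to flatten its output on $N$ points under the uniform measure. Shiebler's Monte Carlo procedure can need $\Omega(N)$ runs to reach a constant fraction of the optimum. We show that for every $d\ge2$ the optimal number is $\Theta(\log^d N\log\log N)$. We also find the optimal dependence on the accuracy, which has two regimes. The upper bounds come from a procedure that chooses all of its runs in advance. The lower bounds hold for adaptive randomized procedures with unlimited computation.
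\end{abstract}

\section{Introduction}

A \textbf{multiparameter hierarchical clustering} assigns a partition of a dataset to each hyperparameter vector, monotonically in each hyperparameter \cite{cm10}. Shiebler \cite{shiebler} proposed to \textbf{flatten} such an object by weighting each cluster with the measure of the hyperparameters that produce it, and then selecting disjoint clusters of maximum total weight. His procedure treats the clustering algorithm as a black box. It runs the algorithm at randomly drawn hyperparameters, counts how often each cluster occurs, and solves a binary integer program. The number of runs is left as an input. Since each run clusters the whole dataset, we would like to know how small this number can be.

Other work on flattening starts from an explicit hierarchy or exploits a particular algorithm. For a single tree the selection problem is solved by dynamic programming \cite{fosc,mh,foscx}. Rolle and Scoccola \cite{rs} reduce to a tree by following a curve of hyperparameters. Neto et al.\ \cite{neto} and Bot et al.\ \cite{bot} share computation between the values of a second hyperparameter of HDBSCAN. We know of no earlier bound on the number of runs needed for black-box flattening.

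The closest results concern the two tasks that flattening combines. One is the integration of a monotone function, where stratified sampling \cite{haber} reaches error $\eps$ with $O(\eps^{-2d/(d+1)})$ evaluations (see Papageorgiou \cite{papa}). The other is the selection of the best of several noisy candidates, where adaptive sampling saves a logarithmic factor \cite{emm}. We borrow stratification and the counting of cubes along diagonals from the first subject, and the standard Fano argument from the second. Flattening differs in that the candidates are unknown, the error is relative, and many selection problems share the same runs.

Write $L=\ln N$ and $\ell=\eps^{-2}\ln L$. We prove the following for the uniform measure.
\begin{itemize}
\item The Monte Carlo procedure needs $\Omega(N)$ runs, even for single linkage.
\item For all small $\eps$, down to an inverse power of $N$, the optimal number of runs for reaching a fraction $1-\eps$ of the optimum is
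\[
\Theta(L/\eps)\ \text{ if } d=1,\qquad
\Theta\Big(L^d\min\big\{\ell,\ (L^{d-1}\ell)^{d/(d+1)}\big\}\Big)\ \text{ if } d\ge2 .
\]
Stratified sampling on a geometric grid attains these bounds, and no adaptive procedure improves on them.
\item For $d\ge2$, reaching any fixed positive fraction of the optimum, however small, takes $\Theta(\log^dN\log\log N)$ runs.
\end{itemize}

\section{Black-Box Multiparameter Flattening}

We fix $d$ throughout. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$. We write $[n]=\{1,\dots,n\}$, and $|x|$ is the sum of the coordinates of a vector $x$.

The examples in \cite{shiebler} have hyperparameters $a\in(0,1]^d$, and their partitions become finer as $a$ grows. We substitute $x_i=-\ln(1-a_i)$. Up to a boundary of measure zero the hyperparameter space becomes $O=[0,\infty)^d$, and the uniform measure becomes the measure $\mu$ with density $e^{-|x|}$.

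\begin{definition}
A \textbf{hierarchy} on a finite set $X$ is a map $F$ from $O$ to partitions of $X$ such that $F(y)$ refines $F(x)$ whenever $x\le y$. The \textbf{lifetime} of $S\subseteq X$ is $O_S=\{x: S\in F(x)\}$, and its \textbf{weight} is $c(S)=\mu(O_S)$. A \textbf{packing} $\cP$ is a family of disjoint nonempty subsets of $X$. Its \textbf{value} is $c(\cP)=\sum_{S\in\cP}c(S)$, and $\opt$ is the largest value of a packing.
\end{definition}

Thus $\opt$ is the optimum of the program $Flatten_\mu F$ of \cite{shiebler}. Lifetimes are \textbf{order-convex}: if $x\le y\le x'$ and $x,x'\in O_S$, then $y\in O_S$. In particular they are Lebesgue measurable.

\begin{definition}
A \textbf{query} at $x\in O$ returns the whole partition $F(x)$. We let $Q_d(N,\eps)$ be the least $q$ for which some randomized procedure, on every hierarchy on $[N]$, makes at most $q$ adaptively chosen queries and returns a packing $\cP$ with $\E\,c(\cP)\ge(1-\eps)\opt$.
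\end{definition}

When the clustering functor is unknown, neither functoriality nor the metric restricts $F$. To see this, give $X$ a metric with no nontrivial isometry. In the manner of the representable functors of \cite{cm13}, let $H(X')(x)$ be the finest partition of $X'$ that is coarser than $f(F(x))$ for all non-expansive bijections $f:X\to X'$. Then $H$ is functorial for non-expansive bijections. Also $H(X)=F$, because a non-expansive bijection $X\to X$ is an isometry.

\begin{proposition}
Let $N\ge2$ and $1\le n\le N$. There is a hierarchy on $N$ points on which every procedure that draws its $n$ queries from $\mu$, and returns only clusters that it has seen, has expected value at most $2\sqrt{n/N}\cdot\opt$.
\end{proposition}
\begin{proof}
Let $p=1/\sqrt{nN}$. Let $F(x)$ consist of singletons if $e^{-x_1}<p$, and let $F(x)=\{X\}$ otherwise. This is single linkage on $N$ equidistant points, with $x_2,\dots,x_d$ unused. We have $\opt\ge Np$. Except with probability at most $np$ the procedure sees only $X$, whose weight is at most $1$. The expected fraction of $\opt$ is therefore at most $np+1/(Np)=2\sqrt{n/N}$. \qed
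\end{proof}

Intuitively, a small region matters when it carries many clusters. The next proposition limits this effect, and it is the basis of our upper bound. Let
\[
m(S)=\sup_{x\in O_S}e^{-|x|},\qquad \kappa=\mu\{y:|y|\le\ln2\}>0,
\]
where $m(S)=0$ if $O_S$ is empty.

\begin{proposition}\label{local}
Every packing satisfies $\sum_{S\in\cP}m(S)\le\opt/\kappa$. In particular $|F(x)|e^{-|x|}\le\opt/\kappa$ for all $x$, and $\opt\ge\kappa$.
\end{proposition}
\begin{proof}
We show by induction on $|S|$ that if $S\in F(x)$, then some packing of subsets of $S$ has value at least $\kappa e^{-|x|}$. If $S\in F(x+y)$ for all $y\in O$ with $|y|\le\ln2$, then $\{S\}$ is such a packing. This case includes all singletons. Otherwise, for one such $y$ the set $S$ is a union of at least two blocks of $F(x+y)$. By induction each of them contains a packing of value at least $\kappa e^{-|x|}/2$, and we take the union of these packings.

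Choosing the best packing inside each $S\in\cP$ now gives the first claim. The others follow by taking $\cP=F(x)$ and then $x=0$. \qed
\end{proof}

\subsection{The Stratified Flattening Algorithm}

Let $T\ge2$ and $1/h$ be positive integers. The following procedure makes $(T/h)^d$ queries. In the original hyperparameters its grid is geometric.

\begin{algorithmic}[1]
\Procedure{StratifiedFlattening}{$F,T,h$}
\State Divide $[0,T)^d$ into half-open cubes $C$ of side $h$
\State In each $C$ independently, draw $x_C$ from $\mu$ conditioned on $C$ and query it
\State Set $\hat c(S)=\sum_C\mu(C)\,\mathbf 1[S\in F(x_C)]$
\State Return a packing $\hat\cP$ of observed clusters that maximizes $\sum_{S\in\hat\cP}\hat c(S)$
\EndProcedure
\end{algorithmic}

A union bound over the clusters would be too costly in the analysis. We use instead a form of the Chernoff bound whose remainder is proportional to the mean.

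\begin{proposition}\label{tail}
Let $Z$ be a sum of independent $[0,1]$-valued variables, with $\E Z=\lambda$. For $0<\theta\le1$ and $\zeta>0$,
\[
\E\big(|Z-\lambda|-\theta\lambda-\zeta/\theta\big)_+\le\theta\lambda/\sinh\zeta .
\]
\end{proposition}
\begin{proof}
We have $\E e^{\pm\theta(Z-\lambda)}\le\exp(\lambda(e^{\pm\theta}-1\mp\theta))\le e^{\theta^2\lambda}$. Hence $\E\cosh(\theta(Z-\lambda))-1\le\theta^2\lambda e^{\theta^2\lambda}$. Let $t=\theta\lambda+\zeta/\theta$. By convexity, every real $v$ satisfies
\[
\cosh(\theta v)-1\ge\theta\sinh(\theta t)\,(|v|-t)_+ .
\]
The claim follows since $\sinh(\theta t)=\sinh(\theta^2\lambda+\zeta)\ge e^{\theta^2\lambda}\sinh\zeta$. \qed
\end{proof}

\begin{proposition}\label{upper}
Let $\chi=\min\{1,hT^{d-1}\}$. For every hierarchy on $N$ points,
\[
\opt-\E\,c(\hat\cP)\lesssim\Big(\min\big\{\chi,\sqrt{\chi h^d\ln T}\big\}+Ne^{-T}\Big)\opt .
\]
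\end{proposition}
\begin{proof}
Let $c_T(S)=\mu(O_S\cap[0,T)^d)=\E\,\hat c(S)$ and
\[
\Delta=\max_{\cP}\sum_{S\in\cP}|\hat c(S)-c_T(S)| .
\]
Replacing $c$ by $c_T$ lowers the value of a packing by at most $Nde^{-T}$. Therefore $\opt-c(\hat\cP)\le2\Delta+Nde^{-T}$. The last term is $\lesssim Ne^{-T}\opt$ since $\opt\ge\kappa$.

First we bound the error deterministically. Say that $S$ \textbf{cuts} $C$ if $C$ meets $O_S$ but is not contained in it. Only these cubes contribute to $\hat c(S)-c_T(S)$. Let $\psi(S)$ be the sum of $\mu(C\cap O_S)$ over the cubes that $S$ cuts. Each such cube has
\[
\mu(C)\le M(S):=e^dh^dm(S).
\]
The cubes fall into at most $d(T/h)^{d-1}$ \textbf{diagonals}, in which each cube is the previous one shifted by $(h,\dots,h)$. By order-convexity, among the cubes of a diagonal that meet $O_S$ only the first and the last can be cut. So both $|\hat c(S)-c_T(S)|$ and $\psi(S)$ are $\lesssim hT^{d-1}m(S)$. Together with Proposition \ref{local} and $\psi\le c$, this gives
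\begin{equation}\label{perpacking}
\Delta\lesssim hT^{d-1}\opt,\qquad \sum_{S\in\cP}\psi(S)\lesssim\chi\,\opt\quad\text{for every packing }\cP .
\end{equation}
Since the loss never exceeds $\opt$, this proves the bound with $\chi$ in place of the minimum.

Next we sum $\psi$ over all sets. Let $C^-$ and $C^+$ be the lowest and highest corners of $C$, and let $x\in C$. A block of $F(x)$ that cuts $C$ lies in a block of $F(C^-)$ that splits into some number $j\ge2$ of blocks of $F(C^+)$. That block of $F(C^-)$ contains at most $j\le2(j-1)$ blocks of $F(x)$. Hence at most $2(|F(C^+)|-|F(C^-)|)$ blocks of $F(x)$ cut $C$. Put $f(x)=|F(x)|e^{-|x|}$. Integrating over $x$ and using $\mu(C)\le h^de^{-|C^-|}$, we get
\[
\sum_{S\subseteq X}\psi(S)\le2h^d\sum_C\big(e^{dh}f(C^+)-f(C^-)\big).
\]
Along a diagonal the differences $f(C^+)-f(C^-)$ telescope. Since $0\le f\le\opt/\kappa$, a diagonal contributes at most $(1+(e^{dh}-1)T/h)\opt/\kappa\lesssim T\,\opt$ to the sum over $C$. Therefore
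\begin{equation}\label{total}
\sum_{S\subseteq X}\psi(S)\lesssim hT^d\,\opt .
\end{equation}

Finally, let $\zeta=\ln(3T^d)\asymp\ln T$, so that $\sinh\zeta\ge T^d$. If $\zeta h^d>\chi$, then $\chi\lesssim\sqrt{\chi h^d\ln T}$ and we are done. Otherwise let $\theta=\sqrt{\zeta h^d/\chi}\le1$. For each $S$ with nonempty lifetime, apply Proposition \ref{tail} to the contribution of the cut cubes to $\hat c(S)/M(S)$. Its mean is $\psi(S)/M(S)$, so
\[
|\hat c(S)-c_T(S)|\le\theta\psi(S)+\zeta M(S)/\theta+R_S,
\]
where $R_S\ge0$ and $\E R_S\le\theta\psi(S)/T^d$. We sum the first two terms over a packing and the third over all sets. By (\ref{perpacking}), Proposition \ref{local}, (\ref{total}) and $h\le\chi$,
\[
\E\Delta\lesssim(\theta\chi+\zeta h^d/\theta+\theta h)\,\opt\lesssim\sqrt{\chi h^d\zeta}\;\opt .
\]
This proves the second bound in the minimum. \qed
\end{proof}

\subsection{Flattening with Adaptive Queries}

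We now show that it is enough to prove lower bounds for queries that are fixed in advance. Intuitively, a dataset can have many independent parts, and one sequence of queries cannot adapt to all of them. We will use the following consequence of Hoeffding's lemma \cite[Chapter 2]{blm}. If each of $Z_1,\dots,Z_k$ is an average of $n$ independent $[0,U]$-valued variables, then
\begin{equation}\label{maximal}
\E\max_j\,(Z_j-\E Z_j)\le U\sqrt{\ln k/(2n)} .
\end{equation}
The $Z_j$ need not be independent of each other.

\begin{definition}
A \textbf{test family} is a random hierarchy $F$ on a set $Y$, together with a fixed division of $O$ into finitely many \textbf{regions} on each of which $F$ is always constant. For a set $\cQ$ of regions, let
\[
V(\cQ,F)=\max_\cP\ \E\big[c(\cP)\mid\text{the values of $F$ on }\cQ\big],
\qquad V_q=\max_{|\cQ|\le q}\E\,V(\cQ,F).
\]
\end{definition}

\begin{proposition}\label{adaptive}
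Suppose that a test family has $|Y|\le\sqrt N$, has at most $N^{1/4}$ regions, and always has $\opt\le U$. If
\[
V_q+2UN^{-1/8}<(1-\eps)\,\E\,\opt,
\]
then $Q_d(N,\eps)>q$. In particular this holds if $\E\,\opt-V_q\ge2U\eps$ and $\eps>2N^{-1/8}$.
\end{proposition}
\begin{proof}
Take $B=\lfloor\sqrt N\rfloor$ disjoint copies of $Y$ with independent hierarchies $F_1,\dots,F_B$ from the family, and form their disjoint union. To reach $N$ points, add points that always share a block with one fixed point. This changes no weights. The expected optimum of the union is $B\,\E\,\opt$.

Consider a procedure with at most $q$ queries, and fix its random choices. A transcript of queries and answers determines the set $\cQ$ of queried regions. The transcript occurs exactly when every $F_i$ takes the recorded values on $\cQ$. So given the transcript, each $F_i$ has its original law conditioned on its own recorded values. Sets that meet two copies have weight zero. The conditional expected value of the output is therefore at most $\sum_iV(\cQ,F_i)$.

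There are at most $2^{N^{1/4}}$ sets of regions. By (\ref{maximal}), the expected value of the output is at most
\[
\E\max_{|\cQ|\le q}\sum_{i=1}^BV(\cQ,F_i)\le B\Big(V_q+U\sqrt{N^{1/4}/B}\Big)\le B\big(V_q+2UN^{-1/8}\big).
\]
This bound survives averaging over the random choices of the procedure, and it is less than $(1-\eps)B\,\E\,\opt$. Hence the procedure fails on some hierarchy. \qed
\end{proof}

\subsection{A Hard Family of Hierarchies}

Let $d\ge2$. We will hide about $\sqrt L$ candidate partitions on thin layers $|x|\approx\mathrm{const}$ at a random offset. Comparing the candidates will take many queries in each layer, and the offset forces a procedure to query this densely everywhere. The difficulty is to fill the space between the layers monotonically without creating a much better packing. For this the partition must change from one unit cube to the next, although consecutive candidates differ by only about $\sqrt L$ binary splits. We achieve this with cyclic intervals and the Chinese remainder theorem.

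The family depends on a large integer $g$, integers $r\ge1$ and $0\le u\le r$, and probabilities $0<p_0<p_1\le1$. We set
\[
b=2d+1,\quad \Lambda=g^{2(d-1)},\quad n_0=(g^2r)^{d-1},\quad D=b(d+2)g^2,\quad Y=\{0,1\}^D .
\]
A point $x\in O$ lies in the \textbf{fine cube} $z=\lfloor rx/(b\ln2)\rfloor$ and in the \textbf{coarse cube} $y=\lfloor z/r\rfloor$, where floors are taken in each coordinate. The fine cube has measure $\nu2^{-b|z|/r}$, where $\nu=(1-2^{-b/r})^d\asymp r^{-d}$. The coarse cube has measure at most $2^{-b|y|}$.

\paragraph{The layers.}
Choose $\tau\in\{0,\dots,gr-1\}$ and $J\in\{0,\dots,g-1\}$ uniformly and independently. For $0\le j<g$ let
\[
t_j=(dg^2+jg)r+\tau,\qquad k_j=\lfloor t_j/r\rfloor=k_0+jg<(d+1)g^2 .
\]
\textbf{Stage} $j$ consists of the fine cubes with $t_j\le|z|<t_{j+1}$, where $t_g=\infty$. Call $z$ \textbf{eligible} if $z_2,\dots,z_d<g^2r$. For each integer $t\ge t_0$ there are exactly $n_0$ eligible cubes with $|z|=t$.

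Each eligible cube with $|z|=t_j+u$ carries a coin. Given $\tau$ and $J$ the coins are independent, and they show $1$ with probability $p_1$ if $j=J$ and $p_0$ otherwise. Let $\xi_j$ be the fraction of the coins of stage $j$ that show $1$. Let $A_j$ consist of the cubes of stage $j$ whose coin shows $1$, together with all eligible cubes with $t_j\le|z|<t_j+u$. Since $u<gr$, the set $A_j$ lies in stage $j$.

\paragraph{The partitions.}
For $z$ in stage $j$ with coarse cube $y$, define the \textbf{height} $s=|y|-k_j+d$. We have $s\ge1$ because $|y|>|z|/r-d$. Define the \textbf{code}
\[
K(y,s)=\big\{(i,n,v\bmod n): i\in[d],\ n\in\{g,g+1\},\ v\in\mathbb Z,\ y_i-s<v\le y_i\big\}.
\]
There are $d(2g+1)<bg$ possible triples, and we identify them with the elements of $[d(2g+1)]$. Now define $I(z)\subseteq[D]$ by
\[
I(z)=\begin{cases}
\varnothing & \text{if } |z|<t_0,\\
[bk_j] & \text{if } z\in A_j,\\
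[bk_j]\cup\big(bk_j+K(y,s)\big) & \text{if $z$ is in stage $j$ and } z\notin A_j .
\end{cases}
\]
For $x$ in the fine cube $z$, two strings of $Y$ share a block of $F(x)$ when they agree on the positions in $I(z)$. For $I\subseteq[D]$, let $w(I)$ be $2^{|I|}$ times the measure of the fine cubes with $I(z)=I$.

\begin{proposition}\label{family}
For all large $g$ this is a test family with $\lesssim(g^2r)^d$ regions. There are constants $W$ and $0<\eta_0\le\eta_1$, depending only on $d$, such that:
\begin{enumerate}
\item Every packing has $c(\cP)=\sum_I\pi_Iw(I)$, where the numbers $\pi_I\ge0$ depend only on $\cP$ and sum to at most $1$. Moreover $\opt=\max_Iw(I)$.
\item We have $w([bk_j])=\alpha+\omega\xi_j$, where $\alpha$ and $\omega$ are determined by $\tau$, do not depend on $j$, and satisfy
\[
\eta_0u\Lambda/r\le\alpha\le\eta_1u\Lambda/r,\qquad\eta_0\Lambda/r\le\omega\le\eta_1\Lambda/r .
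\]
\item Every $I$ that is not one of the sets $[bk_j]$ has $w(I)\le W$.
\end{enumerate}
\end{proposition}
\begin{proof}
First we check that $I(z)\subseteq I(z')$ for distinct $z\le z'$. In stage $j$ we have $[bk_j]\subseteq I(z)\subsetneq[bk_j+bg]$, and $bk_j+bg=bk_{j+1}$ for $j<g-1$. So we may assume that both cubes are in stage $j$ and that $z\notin A_j$. Then $z'\notin A_j$, since otherwise $z$ would be eligible with $t_j\le|z|<|z'|\le t_j+u$. The coarse cubes and heights satisfy $y\le y'$ and $s'-s=|y'|-|y|\ge y'_i-y_i$. Hence $(y_i-s,y_i]\subseteq(y'_i-s',y'_i]$ for all $i$, and the codes are nested.

If $|z|\ge(d+2)g^2r$, then $z$ is in the last stage, outside $A_{g-1}$, and has height above $g$. Its code then contains every triple. These cubes together form one region, and each remaining fine cube is a region of its own.

For item 1, note that every cluster $S$ is a subcube of $Y$ and so determines its set $I$ of fixed positions. It has $c(S)=w(I)|S|/|Y|$. We take $\pi_I$ to be the fraction of $Y$ covered by the subcubes in $\cP$ with fixed positions $I$. The packing of all these subcubes has value $w(I)$.

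For item 2, note that codes are nonempty, so $I(z)=[bk_j]$ exactly on $A_j$. Thus
\[
w([bk_j])=2^{b(k_j-t_j/r)}\,\nu n_0\Big(\sum_{i=0}^{u-1}2^{-bi/r}+2^{-bu/r}\xi_j\Big).
\]
The first factor does not depend on $j$. All the powers of $2$ lie in $[2^{-b},1]$, and $\nu n_0\asymp\Lambda/r$.

For item 3, we have $w(\varnothing)\le1$. Any other such $I$ occurs in at most one stage $j$. A code of height $s$ has at most $2ds$ elements, so a coarse cube of height $s$ contributes at most
\[
2^{bk_j+2ds-b|y|}=2^{bd-s}
\]
to $w(I)$. There are at most $(s+k_j)^{d-1}$ coarse cubes of height $s$. Since $k_j<(d+1)g^2$, the heights $s\ge g$ contribute at most $1$ in total when $g$ is large.

When $s<g$, the code consists of nonempty proper cyclic intervals. It therefore determines each $y_i$ modulo $g$ and modulo $g+1$, and hence modulo $g(g+1)$. Also $y_i<k_j+g<(d+1)g(g+1)$. So at most $(d+1)^d$ coarse cubes of height below $g$ produce $I$, and we can take $W=1+(d+1)^d2^{bd}$. \qed
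\end{proof}

Next we bound what fixed queries can learn. We use Fano's inequality \cite{ct} in the following form. Suppose that $J$ is uniform on $g$ values and that an observation has law $P_j$ when $J=j$. Then for any law $P$, a guess based on the observation equals $J$ with probability at most $(\frac1g\sum_j\KL(P_j\|P)+\ln2)/\ln g$. We write $\KL(p_1\|p_0)$ for the divergence between two Bernoulli laws.

\begin{proposition}\label{fano}
Fix a set $\cQ$ of at most $q$ regions. Let $\cI$ consist of $\tau$ and the coins of the cubes in $\cQ$, and let $\hat J$ be the first index that maximizes $\E[\xi_j\mid\cI]$. Then
\begin{align}
\E\,V(\cQ,F)&\le\E\max\big\{W,\ \alpha+\omega\,\E[\xi_{\hat J}\mid\cI]\big\},\label{value}\\
\E\,\xi_{\hat J}&\le p_0+\frac{p_1-p_0}{\ln g}\Big(\frac{q\,\KL(p_1\|p_0)}{g^2r}+\ln2\Big)+\sqrt{\frac{\ln g}{2n_0}} .\label{guess}
\end{align}
\end{proposition}
\begin{proof}
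The values of $F$ on $\cQ$ are determined by $\cI$. Hence $\E\,V(\cQ,F)\le\E\max_\cP\E[c(\cP)\mid\cI]$, and (\ref{value}) follows from Proposition \ref{family}.

Let $q(\tau)$ be the number of cubes in $\cQ$ that carry a coin. A cube $z$ can carry one only if $\tau\equiv|z|-u\pmod{gr}$, so $\E\,q(\tau)\le q/(gr)$. Given $\tau$, we apply Fano's inequality with $P$ the law under which all observed coins are independent with parameter $p_0$. The average divergence is $q(\tau)\KL(p_1\|p_0)/g$. Averaging over $\tau$ gives
\[
\Pr(\hat J=J)\le\frac1{\ln g}\Big(\frac{q\,\KL(p_1\|p_0)}{g^2r}+\ln2\Big).
\]
Finally,
\[
\xi_{\hat J}\le p_0+(p_1-p_0)\mathbf 1[\hat J=J]+\max_j\big(\xi_j-\E[\xi_j\mid\tau,J]\big).
\]
We take expectations and bound the last term with (\ref{maximal}). \qed
\end{proof}

\subsection{The Optimal Number of Queries}

\begin{theorem}
For every $d\ge1$ there is $\gamma>0$ with the following property. Let $N$ be sufficiently large, let $N^{-\gamma}\le\eps\le\gamma$, and write $L=\ln N$ and $\ell=\eps^{-2}\ln L$. Then
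\[
Q_d(N,\eps)\asymp\begin{cases}
L/\eps & \text{if } d=1,\\
L^d\min\big\{\ell,\ (L^{d-1}\ell)^{d/(d+1)}\big\} & \text{if } d\ge2 .
\end{cases}
\]
Moreover, for $d\ge2$ and every fixed $\eps\in(0,1)$ we have $Q_d(N,\eps)=\Theta(L^d\ln L)$, with constants that depend on $d$ and $\eps$. Stratified flattening attains all of these bounds.
\end{theorem}
\begin{proof}
We take $\gamma\le1/10$, so that $\eps>2N^{-1/8}$ for large $N$.

\emph{Upper bounds.} Apply Proposition \ref{upper} with $T=\lceil3L\rceil$, which gives $Ne^{-T}\le N^{-2}=o(\eps)$. Up to a constant, the remaining relative loss is at most each of
\[
hL^{d-1},\qquad\sqrt{h^d\ln L},\qquad\sqrt{h^{d+1}L^{d-1}\ln L}.
\]
For $d=1$ we use the first, with $1/h$ a large constant times $1/\eps$, rounded up. For $d\ge2$ we use the other two, with $1/h$ a large constant times $\min\{\ell^{1/d},(L^{d-1}\ell)^{1/(d+1)}\}$, rounded up. In each case $(T/h)^d$ has the stated order. This also covers every fixed $\eps$.

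\emph{Lower bound for $d\ge2$ and $\eps\le\gamma$.} Use the family of Proposition \ref{family}, with $g$ as large as possible subject to $2^D\le\sqrt N$. Then $g^2\asymp L$, $g\le L$ and $\Lambda\asymp L^{d-1}$. Set
\begin{gather*}
\sigma=\big\lceil(\ell/\Lambda^d)^{1/(d+1)}\big\rceil,\qquad r=\sigma\Lambda,\qquad u=\sigma\lceil W/\eta_0\rceil,\\
U=\eta_1(\lceil W/\eta_0\rceil+1),\qquad\delta=8U\sigma\eps/\eta_0,\qquad p_0=\tfrac12,\qquad p_1=\tfrac12+\delta .
\end{gather*}
For large $N$ we have $u\le r$. We also have $\sigma\eps\le\eps+\eps^{(d-1)/(d+1)}\le2\eps^{1/3}$, so $\delta\le1/2$ if $\gamma$ is small enough. The number of regions is at most $L^{O(1)}\eps^{-2}\le N^{1/4}$. Proposition \ref{family} gives $\alpha\ge W$, $\omega\ge\eta_0/\sigma$ and
\[
\opt=\alpha+\omega\max_j\xi_j\le U .
\]

Let $q=\lfloor g^2r\ln g/(16\delta^2)\rfloor$. Since $\KL(p_1\|p_0)\le4\delta^2$ and $g\ge16$, the middle term of (\ref{guess}) is at most $\delta/2$. Since $n_0=\Lambda^d\sigma^{d-1}$ and $\delta\ge8\sigma\eps$, we have
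\[
n_0\delta^2\ge64\Lambda^d\sigma^{d+1}\eps^2\ge64\ln L,
\]
so the last term of (\ref{guess}) is at most $\delta/4$. Thus $\E\,\xi_{\hat J}\le\frac12+\frac34\delta$, whereas $\E\max_j\xi_j\ge\E\,\xi_J=\frac12+\delta$. Recall that $\alpha$ and $\omega$ are determined by $\cI$. By (\ref{value}), every $\cQ$ with $|\cQ|\le q$ satisfies
\[
\E\,\opt-\E\,V(\cQ,F)\ge\E\Big[\omega\big(\max_j\xi_j-\xi_{\hat J}\big)\Big]\ge\frac{\eta_0}{\sigma}\cdot\frac\delta4=2U\eps .
\]
Here we could replace $\omega$ by its lower bound because $\max_j\xi_j\ge\xi_{\hat J}$. Proposition \ref{adaptive} now gives
\[
Q_d(N,\eps)\ge\frac{g^2r\ln g}{16\delta^2}\asymp\frac{L^d\ell}{\sigma}\asymp L^d\min\big\{\ell,\ (L^{d-1}\ell)^{d/(d+1)}\big\}.
\]

\emph{Lower bound for $d\ge2$ and fixed $\eps\in(0,1)$.} Keep the same $g$ and set
\[
p=\frac{(1-\eps)\eta_0}{2(W+3\eta_1)},\qquad p_0=p,\qquad p_1=1,\qquad u=0,\qquad r=\lfloor p\Lambda\rfloor .
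\]
For large $N$ we have $1/p\le\Lambda/r\le2/p$. So $\opt$ is bounded by a constant that depends on $d$ and $\eps$, and there are $L^{O(1)}$ regions. Since $\xi_J=1$, we always have $\opt\ge\eta_0\Lambda/r\ge\eta_0$.

Let $q=\lfloor pg^2r\ln g/\ln(1/p)\rfloor$. As $\KL(1\|p)=\ln(1/p)$, inequality (\ref{guess}) gives $\E\,\xi_{\hat J}\le2p+o(1)\le3p$. As $\alpha=0$, inequality (\ref{value}) gives
\[
V_q\le W+3p\eta_1\Lambda/r\le p(W+3\eta_1)\Lambda/r\le\tfrac12(1-\eps)\,\E\,\opt .
\]
Proposition \ref{adaptive} applies for large $N$, and $q=\Theta(L^d\ln L)$.

\emph{Lower bound for $d=1$.} Let $\gamma\le1/32$, $\delta=16\eps$, $k=\lfloor L/(32\delta)\rfloor$ and $|Y|=\lfloor\sqrt N\rfloor$. For $i\in[k]$ let $n_i=\lceil N^{1/4}e^{4\delta i}\rceil\le|Y|$, and fix a partition of $Y$ into $n_i-1$ blocks. Choose $i$ and a sign uniformly and independently. Let $F(x)$ be the $i$th partition if $e^{-x}\le(1\pm\delta)/n_i$, and $\{Y\}$ otherwise.

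Given $i$, only two packings need to be considered: the $i$th partition and $\{Y\}$. Their values are
\[
(1-1/n_i)(1\pm\delta)\qquad\text{and}\qquad1-1/n_i\mp\delta/n_i .
\]
Over the choice of sign each has mean $1-1/n_i$, while their maximum has mean $1-1/n_i+\delta/2$. The answer to a query depends on the sign only if $e^{-x}$ lies in the window $((1-\delta)/n_i,(1+\delta)/n_i]$. The windows are disjoint, because $N^{-1/4}\le\delta\le1/2$ implies
\[
\frac{n_{i+1}}{n_i}\ge\frac{e^{4\delta}}{1+N^{-1/4}}\ge e^{3\delta}\ge\frac{1+\delta}{1-\delta}.
\]
The windows and the intervals that remain form at most $2k+1\le N^{1/4}$ regions. A fixed set of at most $q=\lfloor k/2\rfloor$ regions misses the $i$th window with probability at least $1/2$. Even if $i$ is revealed, the expected loss is then $\delta/2$. So $\E\,\opt-V_q\ge\delta/4=4\eps$. Proposition \ref{adaptive} with $U=2$ gives $Q_1(N,\eps)>q\asymp L/\eps$. \qed
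\end{proof}

\section{Discussion and Next Steps}

Changing only the sampling step of Shiebler's procedure reduces the number of runs from at least linear to polylogarithmic in $N$. Up to constants, no further reduction is possible. For $d\ge2$ the cost grows like $\eps^{-2}$ until $\eps$ is about $L^{-d(d-1)/2}\sqrt{\ln L}$. Below that point it grows like $\eps^{-2d/(d+1)}$, as for a single monotone integral. The upper bounds extend to every product probability measure on a product of real intervals, since composing $F$ with the quantile functions preserves monotonicity and all weights.

Our bounds count runs of the clustering algorithm, and the binary integer program must still be solved afterwards. The lower bounds concern an unknown clustering functor. They do not rule out savings for a particular method, such as robust single linkage, whose structure a procedure can exploit.

Two questions remain. We have not optimized the dependence of the constants on $d$, which matters when there are many hyperparameters. Also, the posterior measures that \cite{shiebler} learns from labels need not be products, and Proposition \ref{local} uses the product structure. It would be useful to know which of these measures still allow a polylogarithmic number of runs.

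\end{document}
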